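# Minimax estimation of the mean from unbalanced functional data: the gain from principal components

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how much is gained, in estimating the mean of functional data, by estimating the principal components and subtracting them. The numbers of measurements $m_1\ge\dots\ge m_n$ on the $n$ curves are arbitrary, the measurement times are independent and uniform, and the errors are normal with a fixed positive variance. For curves of known smoothness $\alpha>1/2$, with bounded kurtosis and polynomially decaying eigenvalues, we find the minimax integrated squared error, up to constant factors, as an explicit function of $m_1,\dots,m_n$. We do the same for linear estimators and for the problem with known covariance. The three rates agree in balanced designs but can differ by powers of $n$ in unbalanced designs. Thus no choice of weights or of a fixed working covariance can replace estimation of the covariance. A modification of the iterative procedure of Yao and Lee (2006) attains the minimax rate, and a data-driven version attains it in probability without knowledge of the eigenvalue decay. For Gaussian curves of rank at most $K$, the optimal rate in probability is $n^{-1}+(1+m_{K+1}+\dots+m_n)^{-2\alpha/(2\alpha+1)}$. Hence $K+1$ sufficiently dense curves give the parametric rate even if every other curve is measured once, whereas $K$ do not.

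*Keywords*: Functional data; Minimax rate; Principal components; Unbalanced design; Within-subject correlation; Working covariance

## 1. Introduction

Whether a smoother should account for the correlation between measurements on one subject is a long-standing question. Lin and Carroll (2000) found that conventional kernel estimators do well to ignore it. Welsh *et al.* (2002), Wang (2003) and Lin *et al.* (2004) showed that splines and suitably designed kernels can use it to reduce the variance. Yao and Lee (2006) gave a method that needs no parametric covariance model: estimate the principal components, subtract each subject's fitted deviation and smooth the resulting working data as if they were independent. They proved consistency and reported gains in simulations, but they did not determine how large the gain can be.

Minimax theory has suggested that only constants are at stake. With $m$ noisy measurements at random times on each of $n$ curves of smoothness $\alpha$, Cai and Yuan (2011) obtained the rate $n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}$, and attained it without modelling the correlation. For unequal numbers $m_i$, their bound uses the harmonic mean. Other bounds depend on a few averages of the $m_i$ that are determined by a weighting scheme; see Li and Hsing (2010), Zhang and Wang (2016, 2018), Gupta and Sriperumbudur (2026) and Patilea and Saidi (2026). Wilk and Holzmann (2026) combined a dense and a sparse sample in a two-sample problem. Given their tuning parameters, these estimators of the mean are linear in the responses.

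In this paper we find the minimax rate for every sequence $m_1\ge\dots\ge m_n$, and show that linear estimators can miss it by a power of $n$. Suppose that the times are independent and uniform, the error variance is fixed and positive, and the curves have smoothness $\alpha>1/2$, bounded kurtosis and eigenvalues $\lambda_k=O(k^{-2\beta-1})$, where $\beta\ge\alpha$. Put $\delta_r=(1+r^{-1}\sum_{i\ge r}m_i)^{-1}$. Then the minimax risk is of order

$$
\sum_{r=1,2,4,\dots}\frac1r\,\operatorname{median}\bigl\{\delta_r^{2\alpha/(2\alpha+1)},\ r^{-2\beta},\ \delta_r^{2\beta/(2\beta+1)}\bigr\}.
$$

Each entry of the median has a meaning. The first alone gives the best rate for linear estimators. The third alone, together with the rate for $\sum_i m_i$ independent observations, gives the best rate when the covariance is known. The second is the variation that cannot be learned from $r$ subjects. To our knowledge, it has not previously been shown that estimating the principal components improves the rate for the mean at a fixed noise level.

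The mechanism is simplest for curves of rank $K$. The mean then lies in the affine hull of $K+1$ curves in general position. If these are observed densely, the remaining subjects need supply only $K$ coefficients. Designs of this kind arise when a few members of a large cohort are monitored intensively.

Several ingredients are borrowed. Subtracting fitted deviations is the idea of Yao and Lee (2006), and our shrunken scores follow Yao *et al.* (2005). Combining samples of different precision underlies double sampling (Cochran, 1977) and multilevel Monte Carlo methods (Heinrich, 2001; Giles, 2008). That a few random vectors capture the leading eigenspace of their covariance is the principle of randomized low rank approximation (Halko *et al.*, 2011). Young and Shah (2024) chose working covariances by minimizing an estimated variance.

Section 2 sets out the model and the rates. The procedure and its properties are given in Section 3, examples in Section 4 and concluding remarks in Section 5. All proofs are in Appendix A.

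## 2. Background

### 2.1. Model with measurement error

We observe the pairs $(T_{ij},Y_{ij})$, where

$$
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n. \tag{1}
$$

The $X_i$ are copies of a random element $X$ of $L^2[0,1]$ with mean $\mu$, covariance $G$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. The $T_{ij}$ are uniform on $[0,1]$ and the $\varepsilon_{ij}$ are $N(0,\sigma^2)$ with $\sigma>0$. All these variables are independent. The integers $m_1\ge\dots\ge m_n\ge1$ are fixed and otherwise arbitrary.

Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2[0,1]$ such that $\sum_{l\le d}e_l(t)^2\le Bd$ for all $d$ and $t$. Cosines and the usual wavelet bases on the interval qualify. Let $\Pi_d$ be the projection on the first $d$ elements, with $\Pi_0=0$. For $\beta\ge\alpha>1/2$, $L>0$ and $\kappa\ge3$, the class $\mathcal F$ consists of the laws of $X$ for which

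(a) $E\|X-\Pi_dX\|^2\le L^2(d+1)^{-2\alpha}$ for all $d\ge0$,

(b) $E\langle X-\mu,g\rangle^4\le\kappa\{E\langle X-\mu,g\rangle^2\}^2$ for all $g\in L^2[0,1]$, and

(c) $\lambda_k\le L^2k^{-2\beta-1}$ for all $k\ge1$.

With wavelets of sufficient order, assumption (a) is slightly weaker than a bound on the expected squared Sobolev norm of order $\alpha$. It implies (c) with $\beta=\alpha$, up to a constant. A larger $\beta$ means that the curves are approximated better by their own eigenfunctions than by the fixed basis. Gaussian curves satisfy (b). We assume no gap between eigenvalues.

### 2.2. Estimation of mean function by weighted smoothing

For a resolution $J$, define $Z_i\in\mathbb R^J$ by

$$
Z_{il}=m_i^{-1}\sum_{j=1}^{m_i}Y_{ij}\,e_l(T_{ij}),\qquad l=1,\dots,J. \tag{2}
$$

We identify a vector in $\mathbb R^J$ with the function that has these coefficients. For weights summing to 1, the estimator $\sum_iw_iZ_i$ has risk at most a constant times

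$$
\sum_iw_i^2+J\sum_iw_i^2/m_i+J^{-2\alpha}. \tag{3}
$$

Bounds of this form underlie the weighting schemes cited in Section 1.

We call $\hat\mu$ *linear* if $\hat\mu=g_0+\sum_{i,j}Y_{ij}g_{ij}$, where the functions $g_0$ and $g_{ij}$ may depend on all the times but not on the responses. This covers kernel, series and spline estimators with any weights and any working covariance, provided that these and the tuning parameters are not chosen from the responses.

### 2.3. Three risks and three rates

Let $R=\inf_{\hat\mu}\sup_{\mathcal F}E\|\hat\mu-\mu\|^2$. Let $R_{\rm lin}$ be the same quantity with the infimum restricted to linear estimators, and $R_{\rm or}$ the same quantity when $\hat\mu$ may depend on $G$.

Write $\mathcal D=\{1,2,4,\dots\}$ and

$$
N_r=\sum_{i\ge r}m_i,\quad N=N_1,\quad \bar m_r=\frac{N_r}{r},\quad \delta_r=\frac1{1+\bar m_r},\quad a=\frac{2\alpha}{2\alpha+1},\quad b=\frac{2\beta}{2\beta+1},
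$$

with $N_r=0$ for $r>n$. Define

$$
\psi_{\rm lin}=\sum_{r\in\mathcal D}\frac{\delta_r^a}{r},\qquad
\psi=\sum_{r\in\mathcal D}\frac{\max\{\delta_r^b,\min(\delta_r^a,r^{-2\beta})\}}{r},\qquad
\psi_{\rm or}=N^{-a}+\sum_{r\in\mathcal D}\frac{\delta_r^b}{r}. \tag{4}
$$

Since $\delta_r^b\le\delta_r^a$, the quantity $\psi$ is the sum displayed in Section 1. We also use

$$
S(x)=\sum_{i=1}^n\min(m_i,x),\qquad \nu(x)=1+S(x)/x,\qquad x>0.
$$

Roughly, $\nu(x)$ counts the subjects that are effectively fully observed in a direction of variance $1/x$.

## 3. Iterative fitting for unbalanced designs

### 3.1. Iterative procedure

The procedure has one index $r\in\mathcal D$, which fixes how many of the densest subjects are used to estimate the covariance. Put $D_r=\lfloor\bar m_r^{1/(2\alpha+1)}\rfloor$ and $J=D_1$.

*Step 1*: compute the vectors (2). Divide the subjects into $\mathcal I_1=\{1,4,7,\dots\}$, $\mathcal I_2=\{2,5,8,\dots\}$ and $\mathcal I_3=\{3,6,9,\dots\}$.

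*Step 2*: let $s=\lfloor r/6\rfloor$ and arrange the first $2s$ members of $\mathcal I_2$ in pairs $(i,i')$. Let $u_1,\dots,u_s$ consist of the first $D_r$ coordinates of the differences $(Z_i-Z_{i'})/\sqrt2$. Put $\hat G_r=s^{-1}\sum_pu_pu_p^{\rm T}$, or $\hat G_r=0$ if $s=0$. The working covariance is the block diagonal matrix

$$
\Gamma_r=\Gamma_r^{\circ}\oplus\operatorname{diag}(l^{-2\alpha-1}:D_r<l\le J),\qquad \Gamma_r^\circ=\hat G_r+m_r^{-1}I.
$$

If $D_r=0$, as happens for $r>n$, the first block is absent and no pairs are needed.

*Step 3*: given the current estimate $\tilde\theta\in\mathbb R^J$, form for $i\in\mathcal I_1$ the working data

$$
Z_i^*=Z_i-\Gamma_r(\Gamma_r+m_i^{-1}I)^{-1}(Z_i-\tilde\theta).
$$

*Step 4*: replace $\tilde\theta$ by $\sum_{\mathcal I_1}m_iZ_i^*/\sum_{\mathcal I_1}m_i$, as one would for independent data, and return to step 3.

To describe the limit, define for $\gamma\ge0$

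$$
h(\gamma)=\Bigl\{\sum_{i\in\mathcal I_1}\frac1{\gamma+m_i^{-1}}\Bigr\}^{-1},\qquad w_i(\gamma)=\frac{h(\gamma)}{\gamma+m_i^{-1}},\qquad q(\gamma)=\sum_{i\in\mathcal I_1}w_i(\gamma)^2,
$$

and apply these functions to symmetric matrices through their eigenvalues. The fixed point of steps 3 and 4 is

$$
\hat\mu_r=\sum_{i\in\mathcal I_1}w_i(\Gamma_r)Z_i. \tag{5}
$$

Each iteration multiplies the difference from $\hat\mu_r$ by $I-h(0)h(\Gamma_r)^{-1}$, whose eigenvalues lie in $[0,1)$. The iteration therefore converges from any starting value.

*Step 5*: to choose $r$ from the data, fix $r_*\in\mathcal D$ with $8\le r_*\le n$. For each $r$, construct $u_1',\dots,u_s'$ from $\mathcal I_3$ as in step 2. Let $\hat r$ minimize $\hat t_r+H_r+\Phi_r$ over $r\in\mathcal D\cap[r_*,n]$, where

$$
\hat t_r=\frac1s\sum_{p=1}^s u_p'^{\rm T}q(\Gamma_r^\circ)u_p',\qquad H_r=\operatorname{tr}h(\Gamma_r^\circ),\qquad \Phi_r=\sum_{r'\in\mathcal D,\ r'\le r}\frac{\delta_{r'}^a}{r'}.
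$$

*Remark 1.* Steps 3 and 4 follow the scheme of Yao and Lee (2006), with three changes. A series estimator replaces the penalized spline. The scores are shrunk. The covariance is estimated once, from a separate group of dense subjects, and is then enlarged along the diagonal. We make no claim about the rate of the original algorithm.

### 3.2. Theoretical properties

Constants below depend only on $\alpha$, $L$, $\sigma$, $\kappa$ and $B$, and on $\beta$ or $K$ where these appear. They never depend on $n$ or the $m_i$. We write $x\asymp y$ if $x/y$ lies between two positive constants of this kind.

The first result holds for every covariance that is compatible with assumption (a). Put

$$
V(G)=\sum_{k:\lambda_k>0}\frac{\lambda_k}{\nu(1/\lambda_k)}.
$$

With the true covariance in place of $\Gamma_r$, estimator (5) has risk at most $C\{V(G)+N^{-a}\}$; see Appendix A.2.2.

*Theorem 1.* In model (1), under assumptions (a) and (b), there are constants $c,C>0$ such that, for every $r\in\mathcal D$,

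$$
E\|\hat\mu_r-\mu\|^2\le C\mathcal E_r,\qquad \mathcal E_r=V(G)+\Phi_r+\frac1r\Bigl(\sum_{k>cr}\lambda_k+e^{-cr}\Bigr). \tag{6}
$$

If $\mathcal E_*$ is the minimum of $\mathcal E_r$ over $\mathcal D\cap[r_*,n]$, then, for all $x>0$,

$$
E\|\hat\mu_{\hat r}-\mu\|^2\le C(\mathcal E_*+e^{-cr_*}),\qquad
\operatorname{pr}(\|\hat\mu_{\hat r}-\mu\|^2>Cx\mathcal E_*)\le x^{-1}+Ce^{-cr_*}. \tag{7}
$$

The next theorem is the main result. It shows that bound (6) cannot be improved over $\mathcal F$.

*Theorem 2.* In model (1), for the class defined by assumptions (a)–(c), and for all $n$ and $m_1\ge\dots\ge m_n\ge1$,

$$
R\asymp\psi,\qquad R_{\rm lin}\asymp\psi_{\rm lin},\qquad R_{\rm or}\asymp\psi_{\rm or}. \tag{8}
$$

The three lower bounds hold already for the Gaussian members of $\mathcal F$, and that for $R_{\rm lin}$ holds for those of rank 1. The rate $\psi$ is attained by $\hat\mu_{r_0}$, where $r_0$ is the largest $r\in\mathcal D$ with $\delta_r^a\le r^{-2\beta}$. Moreover, for each $\epsilon>0$ there is an $r_*$, not depending on $\beta$, such that for $n\ge r_*$ and every $\beta\ge\alpha$

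$$
\sup_{\mathcal F}\operatorname{pr}(\|\hat\mu_{\hat r}-\mu\|^2>C_{\epsilon,\beta}\,\psi)\le\epsilon .
$$

For finite rank the rate has a simple form: discard the $K$ densest subjects and count the remaining measurements as independent.

*Theorem 3.* For $K\ge1$, let $\mathcal G_K$ be the class of Gaussian laws that satisfy assumption (a) and have covariance of rank at most $K$. Put

$$
\rho_K=n^{-1}+(1+N_{K+1})^{-a}.
$$

In model (1) there is an estimator $\hat\mu$, depending on $\alpha$ and $K$, such that for every $\epsilon>0$

$$
\sup_{\mathcal G_K}\operatorname{pr}(\|\hat\mu-\mu\|^2>C_\epsilon\,\rho_K)\le\epsilon .
$$

Conversely, there is a constant $c>0$ such that every estimator satisfies $\sup_{\mathcal G_K}\operatorname{pr}(\|\hat\mu-\mu\|^2\ge c\rho_K)\ge c$.

The main rate does not depend on the times being uniform.

*Proposition 1.* Suppose that the $T_{ij}$ in model (1) have a common density $f$ with $0<f_0\le f\le f_1$. Then $R\asymp\psi$, with constants that also depend on $f_0$ and $f_1$. The rate is attained by an estimator that uses $f_0$ but not $f$.

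*Remark 2.* The upper bounds use normality of the errors nowhere. It is enough that, given the curves and times, they are independent with mean 0 and variances at most $\sigma^2$.

## 4. Examples

### 4.1. Balanced designs

Suppose that $m_1\le C_0N/n$, as in assumption (d) of Yao and Lee (2006). Then $N_r\ge N/2$ for $r\le n/(2C_0)$. All three quantities in expression (4) are of order $n^{-1}+N^{-a}$, with constants depending on $C_0$. This is the rate of Cai and Yuan (2011). In such designs, accounting for the correlation can improve only the constant in the minimax risk.

### 4.2. A cohort with an intensive substudy

Let $n_1$ subjects have $m$ measurements each, where $1\le n_1\le n/8$, and let the others have one. We have $N_r\ge N/2$ for $r\le n_1/2$, and $N_r\ge n/2$ for $r\le n/2$, whereas $N_r\le n$ for $r>n_1$. Summing the geometric series in expression (4) gives

$$
\psi_{\rm lin}\asymp N^{-a}+n^{-a}n_1^{a-1},\qquad \psi_{\rm or}\asymp N^{-a}+n^{-b}n_1^{b-1},
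$$

$$
\psi\asymp\psi_{\rm or}+\min(n^{-a}n_1^{a-1},\,n_1^{-2\beta-1}).
$$

Bound (3) is never of smaller order than $\min(n_1^{-1},n^{-a})$, because one of the two groups receives at least half of the weight. Table 1 shows that all four orders can differ.

**Table 1.** Orders of the risk when $\alpha=1$, $\beta=4$, $n_1\asymp n^{1/12}$ and $m\ge n^{3/2}$

| *Method* | *Order* |
|---|---|
| Bound (3) with the best weights and resolution | $n^{-2/3}$ |
| Best linear estimator | $n^{-25/36}$ |
| Best estimator, covariance unknown | $n^{-3/4}$ |
| Best estimator, covariance known | $n^{-97/108}$ |

The gain increases with the decay of the eigenvalues. Suppose that (a) and (b) hold and that $\lambda_k\le L^2e^{-k}$. Then $V(G)\le\sum_k\min(\lambda_k,C/n)\le C\log(n)/n$. Let $n_1$ be a sufficiently large multiple of $\log n$, let $m\ge n^{1/a}$ and take $r\in(n_1/4,n_1/2]$. Theorem 1 gives risk $O\{\log(n)/n\}$. Linear estimators have worst-case risk at least of order $n^{-a}(\log n)^{a-1}$.

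For Gaussian curves of rank at most $K$ and $m\ge n^{1/a}$, theorem 3 gives a jump. The optimal rate in probability is $n^{-a}$ if $n_1\le K$ and $n^{-1}$ if $n_1\ge K+1$.

## 5. Concluding remarks

At a fixed noise level, the value of subtracting estimated principal components depends on the imbalance of the design. It is at most a constant factor in the minimax risk when the design is balanced. It can be a power of $n$ when a few subjects are observed much more densely than the rest. Expression (4) also gives the cost of not knowing the covariance.

Our results concern the mean and give rates, not constants. They assume that $\alpha$ is known and that the times are drawn from one density, independently of the curves. Deterministic times, subject-specific observation windows and the corresponding rates for the covariance are not treated.

## Appendix A

### A.1. Notation and cited results

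The letters $c$ and $C$ denote positive constants that may change from line to line. Inequalities between symmetric matrices refer to the positive semidefinite order, and $|\cdot|$ is the Euclidean norm. Let $G_d$ be the matrix with entries $G_{ll'}=\langle e_l,Ge_{l'}\rangle$ for $l,l'\le d$. Its $k$th eigenvalue is at most $\lambda_k$. By assumption (a),

$$
\|\mu-\Pi_d\mu\|^2+\sum_{l>d}G_{ll}\le L^2(d+1)^{-2\alpha}. \tag{9}
$$

Split $X$ into the blocks $2^j\le l<2^{j+1}$. The Cauchy–Schwarz and Minkowski inequalities give, for almost all $t$,

$$
\{EX(t)^2\}^{1/2}\le\sum_{j\ge0}(2^{j+1}B)^{1/2}L2^{-j\alpha}<\infty .
$$

Thus $E(Y_{ij}^2\mid T_{ij})\le v$ for a constant $v$. Let $\theta$ and $U_i$ contain the first $J$ coefficients of $\mu$ and $X_i-\mu$. Then

$$
Z_i=\theta+U_i+\eta_i,\qquad \operatorname{cov}(U_i)=G_J,\qquad E(\eta_i\mid X_i)=0,\qquad \operatorname{cov}(\eta_i)\le vm_i^{-1}I. \tag{10}
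$$

The last inequality holds because $E(g^{\rm T}\eta_i)^2\le m_i^{-1}E\{Y_{i1}^2g(T_{i1})^2\}\le v|g|^2/m_i$.

We use two published results. The first follows from theorem 1.1 of Oliveira (2016).

*Lemma 1.* Let $W_1,\dots,W_s$ be independent copies of $W\in\mathbb R^p$, with $\Sigma=E(WW^{\rm T})$ and $E(g^{\rm T}W)^4\le\kappa(g^{\rm T}\Sigma g)^2$ for all $g$. There is a $c_0=c_0(\kappa)>0$ such that, if $p\le c_0s$, then $s^{-1}\sum_iW_iW_i^{\rm T}\ge\Sigma/2$ with probability at least $1-2e^{-c_0s}$.

The second is a case of the multivariate van Trees inequality (Gill and Levit, 1995). The *prior of width $A$* has density $A^{-1}\cos^2\{\pi x/(2A)\}$ on $[-A,A]$.

*Lemma 2.* Let $\vartheta=(\vartheta_0,\dots,\vartheta_p)$ have independent co-ordinates with priors of widths $A_0,\dots,A_p$. Suppose that the data include a variable independent of $\vartheta$, given which they are normal with mean linear in $\vartheta$ and a non-singular covariance free of $\vartheta$. Let $I(z)$ be the Fisher information in a direction $z$ with $z_0=1$. Then every estimator satisfies

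$$
E(\hat\vartheta_0-\vartheta_0)^2\ge\Bigl\{I(z)+\pi^2\sum_kz_k^2/A_k^2\Bigr\}^{-1}.
$$

### A.2. Auxiliary results and proofs of main theorems

*Lemma 3.* For $x>0$,

$$
\frac14\sum_{r\in\mathcal D:\ \bar m_r<x}\frac1r\ \le\ \frac1{\nu(x)}\ \le\sum_{r\in\mathcal D:\ \bar m_r<x}\frac1r. \tag{11}
$$

Consequently, for $\omega\in\{\alpha,\beta\}$,

$$
\sum_{l\ge1}\frac{l^{-2\omega-1}}{\nu(l^{2\omega+1})}\asymp\sum_{r\in\mathcal D}\frac{\delta_r^{2\omega/(2\omega+1)}}r. \tag{12}
$$

*Proof.* Put $m_r=0$ for $r>n$. For every $r\ge1$,

$$
\min(rx,N_r)\le S(x)\le(r-1)x+N_r, \tag{13}
$$

where the first inequality follows by considering $m_r\ge x$ and $m_r<x$ separately. Let $r_1$ be the least $r\in\mathcal D$ with $\bar m_r<x$. As $\bar m_r$ is non-increasing, the sum in inequality (11) equals $2/r_1$. The upper bound in (13) gives $\nu(x)\le2r_1$. If $r_1>1$, the lower bound with $r=r_1/2$ gives $\nu(x)\ge r_1/2$, and this is trivial for $r_1=1$. This proves (11).

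For (12), insert (11) and exchange the sums. The sum of $l^{-2\omega-1}$ over $l^{2\omega+1}>\bar m_r$ is of exact order $\delta_r^{2\omega/(2\omega+1)}$. $\square$

*Lemma 4.* The function $h$ is increasing and concave, and $h'=q\le1$. Also

$$
\gamma q(\gamma)+\sum_{i\in\mathcal I_1}\frac{w_i(\gamma)^2}{m_i}=h(\gamma),\qquad h(\gamma)\le\frac6{S(1/\gamma)},\qquad h(0)\le\frac3N. \tag{14}
$$

For $\gamma\ge1/N$ we have $\gamma q(\gamma)\le h(\gamma)\le12\gamma/\nu(1/\gamma)$. For all $\gamma>0$ we have $h(\gamma)-h(0)\le12\gamma/\nu(1/\gamma)$.

*Proof.* The value $h(\gamma)$ is the minimum of $\sum_iw_i^2(\gamma+m_i^{-1})$ over weights summing to 1, and it is attained at $w_i(\gamma)$. This gives concavity and the identity in (14). Differentiation gives $h'=q$, and $q\le1$ because the weights are non-negative.

Next, $(\gamma+m_i^{-1})^{-1}\ge\min(m_i,1/\gamma)/2$, and $\mathcal I_1$ carries at least a third of the sum of any non-increasing non-negative sequence. This gives the two inequalities in (14).

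If $x=1/\gamma\le N$, then $S(x)\ge x$ by (13), so $\nu(x)\le2S(x)/x$ and $h(\gamma)\le12\gamma/\nu(x)$. If $x>N$, then $\nu(x)\le2$ and $h(\gamma)-h(0)\le\gamma$. $\square$

#### A.2.1. Proof of theorem 1

Condition on the subjects in $\mathcal I_2\cup\mathcal I_3$, and denote the conditional expectation by $E_1$. The matrices $w_i(\Gamma_r)$ are then fixed and sum to $I$. By (10) and (14),

$$
E_1|\hat\mu_r-\theta|^2\le\operatorname{tr}\{G_Jq(\Gamma_r)\}+v\operatorname{tr}h(\Gamma_r). \tag{15}
$$

We bound the two diagonal blocks separately. Write $D=D_r$.

*The second block.* For $D<l\le J$ we have $\bar m_r<l^{2\alpha+1}\le N$. By lemma 4, these indices contribute at most

$$
C\sum_{D<l\le J}(G_{ll}+l^{-2\alpha-1})/\nu(l^{2\alpha+1}).
$$

For such $l$, the sum in (11) with $x=l^{2\alpha+1}$ includes the index $r$. It is therefore at most twice its part over $r'\le r$. Exchanging sums and using (9), we bound the contribution by

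$$
C\sum_{r'\in\mathcal D,\ r'\le r}\frac1{r'}\sum_{l>D_{r'}}(G_{ll}+l^{-2\alpha-1})\le C\sum_{r'\in\mathcal D,\ r'\le r}\frac{(D_{r'}+1)^{-2\alpha}}{r'}\le C\Phi_r .
$$

The squared bias $\|\mu-\Pi_J\mu\|^2$ is at most $C\delta_1^a\le C\Phi_r$. With $t_r=\operatorname{tr}\{G_Dq(\Gamma_r^\circ)\}$, we obtain

$$
E_1\|\hat\mu_r-\mu\|^2\le C(t_r+H_r+\Phi_r). \tag{16}
$$

If $D=0$, then $t_r=H_r=0$ and (6) follows. Assume that $D\ge1$, so that $r\le n$ and $\bar m_r\ge1$.

*The term $H_r$.* Put $\gamma_0=1/m_r$. Since $S(m_r)=rm_r+N_{r+1}\ge\max(rm_r,N_r)$, lemma 4 gives

$$
q(\gamma_0)\le\frac{h(\gamma_0)}{\gamma_0}\le\frac6r,\qquad Dh(\gamma_0)\le\frac{6D}{r\bar m_r}\le\frac{C\delta_r^a}r. \tag{17}
$$

Every subject used in step 2 has index at most $r$. Hence $u_p=W_p+\zeta_p$, where

$$
\operatorname{cov}(W_p)=G_D,\qquad E(\zeta_p\mid W_p)=0,\qquad \operatorname{cov}(\zeta_p)\le v\gamma_0I .
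$$

Here $W_p$ is the normalized difference of the two curves. The $W_p$ are independent and identically distributed, and they satisfy the moment condition of lemma 1 with constant $(\kappa+3)/2\le\kappa$.

As $h$ is concave and increasing, so is the map $\Gamma\mapsto\operatorname{tr}h(\Gamma)$. Also $E\Gamma_r^\circ\le G_D+(1+v)\gamma_0I$. Concavity gives $h(x+y)\le h(x)-h(0)+h(y)$ and $h\{(1+v)\gamma_0\}\le(1+v)h(\gamma_0)$. By Jensen's inequality, lemma 4 and (17),

$$
EH_r\le\sum_k\{h(\lambda_k)-h(0)\}+(1+v)Dh(\gamma_0)\le C\{V(G)+\Phi_r\}. \tag{18}
$$

*The term $t_r$.* Since $q$ is non-increasing and $\Gamma_r^\circ\ge\gamma_0I$, we always have

$$
t_r\le q(\gamma_0)\operatorname{tr}G\le6L^2/r. \tag{19}
$$

This suffices for (6) when $r<6$. For $r\ge6$, let $P$ project on the leading $\min(D,\lfloor c_0s\rfloor)$ eigenvectors of $G_D$. Put $\tau=\operatorname{tr}\{(I-P)G_D\}$. Then $\tau\le\sum_{k>c_0r/12}\lambda_k$.

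By lemma 1, outside an event of probability at most $2e^{-c_0s}$,

$$
PG_DP\le\frac2s\sum_p(PW_p)(PW_p)^{\rm T}.
$$

Write $PW_p=u_p-y_p$, with $y_p=(I-P)W_p+\zeta_p$. Since $(u-y)(u-y)^{\rm T}\le2uu^{\rm T}+2yy^{\rm T}$, outside the same event

$$
G_D\le4\hat G_r+\Delta,\qquad \Delta=\frac4s\sum_py_py_p^{\rm T}+(I-P)G_D(I-P).
$$

The matrix $\Delta$ is positive semidefinite and $E\operatorname{tr}\Delta\le5\tau+4vD\gamma_0$. Moreover $\operatorname{tr}\{\hat G_rq(\Gamma_r^\circ)\}\le H_r$, because $\gamma q(\gamma)\le h(\gamma)$. So $t_r\le4H_r+q(\gamma_0)\operatorname{tr}\Delta$ outside the exceptional event, and (19) applies on it. By (17),

$$
Et_r\le4EH_r+\frac{30\tau}r+4vDh(\gamma_0)+\frac{12L^2e^{-c_0s}}r\le C\mathcal E_r. \tag{20}
$$

Inequalities (16), (18) and (20) prove (6).

*The choice of $r$.* Fix $r\in\mathcal D\cap[r_*,n]$ with $D_r\ge1$; if $D_r=0$, then $t_r=\hat t_r=H_r=0$. Condition on $\mathcal I_2$, put $Q=q(\Gamma_r^\circ)$ and write $u_p'=W+\zeta$ as before. Then

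$$
E(W^{\rm T}QW)=t_r,\qquad E(W^{\rm T}QW)^2\le\kappa t_r^2,\qquad E(\zeta^{\rm T}Q\zeta)\le v\gamma_0\operatorname{tr}Q\le vH_r .
$$

The middle bound follows by diagonalizing $Q$ and applying Minkowski's inequality. In particular $E(\hat t_r\mid\mathcal I_2)\le t_r+vH_r$.

By the Paley–Zygmund inequality, $W^{\rm T}QW\ge t_r/2$ with probability at least $1/(4\kappa)$. By Markov's inequality, $\zeta^{\rm T}Q\zeta>8\kappa vH_r$ with probability at most $1/(8\kappa)$. Thus, independently over $p$ and with probability at least $1/(8\kappa)$,

$$
u_p'^{\rm T}Qu_p'\ge\tfrac12W^{\rm T}QW-\zeta^{\rm T}Q\zeta\ge t_r/4-8\kappa vH_r .
$$

By Hoeffding's inequality, this holds for at least $s/(16\kappa)$ indices $p$, except with probability $e^{-cr}$. The other terms of $\hat t_r$ are non-negative, so then $t_r\le C(\hat t_r+H_r)$.

Let $\Omega$ be the event that this inequality holds for all $r\in\mathcal D\cap[r_*,n]$. It depends only on $\mathcal I_2\cup\mathcal I_3$, and $\operatorname{pr}(\Omega^c)\le Ce^{-cr_*}$. By (16), (19) and the definition of $\hat r$,

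$$
E_1\|\hat\mu_{\hat r}-\mu\|^2\le C\min_r(\hat t_r+H_r+\Phi_r)+C\,1_{\Omega^c}.
$$

By (18) and (20), the expectation of the minimum is at most $C\mathcal E_*$. Taking expectations gives the first part of (7). Markov's inequality on $\Omega$ gives the second. $\square$

#### A.2.2. Proof of theorem 2

*Upper bounds.* The function $\lambda\mapsto\lambda/\nu(1/\lambda)=\{1/\lambda+S(1/\lambda)\}^{-1}$ is increasing. It grows by a factor of at most $y$ when $\lambda$ is multiplied by $y\ge1$. Assumption (c) and (12) therefore give

$$
V(G)\le C\sum_{r\in\mathcal D}\delta_r^b/r. \tag{21}
$$

Since $\delta_r$ is non-decreasing, the $r\in\mathcal D$ with $\delta_r^a\le r^{-2\beta}$ form an initial segment. It contains 1 and no $r>n$. Hence $r_0\le n$ and $\Phi_{r_0}\le\psi$. By (c), the last term of $\mathcal E_r$ is at most $Cr^{-2\beta-1}$. The term of $\psi$ with $r=2r_0$ is at least $(2r_0)^{-2\beta-1}$. Thus $\mathcal E_{r_0}\le C\psi$, and $R\le C\psi$.

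For the data-driven estimator, take $r=\max(r_0,r_*)$. If $r=r_*$, then $\Phi_r\le2\delta_{r_*}^a\le2r_*^{2\beta+1}\psi$. So $\mathcal E_*\le Cr_*^{2\beta+1}\psi$ in either case. Apply (7) with $x=2/\epsilon$ and with $r_*$ so large that $Ce^{-cr_*}\le\epsilon/2$. The constants in (7) do not involve $\beta$.

For $r>n$ the estimator $\hat\mu_r$ is linear, and (16) bounds its risk by $C\Phi_r\le C\psi_{\rm lin}$.

If $G$ is known, use $G_J$ in place of $\Gamma_r$. By (15) and lemma 4 the risk is at most

$$
(1+v)\operatorname{tr}h(G_J)+CJ^{-2\alpha}\le C\{V(G)+J/N+J^{-2\alpha}\}\le C\{V(G)+N^{-a}\}.
$$

By (21) this is at most $C\psi_{\rm or}$.

*Lower bound with known covariance.* For $\omega\in\{\alpha,\beta\}$, an integer $p$ and a small constant $c_1$, let

$$
X=\sum_{l\le p}(\vartheta_l+A_l\xi_l)e_l,\qquad A_l=c_1l^{-\omega-1/2}. \tag{22}
$$

The $\xi_l$ are independent standard normal variables, and the $\vartheta_l$ have independent priors of widths $A_l$. For $\omega=\beta$, all these laws lie in $\mathcal F$ and have the same covariance.

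Given the times, the responses of subject $i$ are normal with a covariance matrix $\Sigma_i$. Put $x=(e_l(T_{ij}))_{j\le m_i}$. Then $\Sigma_i\ge\sigma^2I$ and $\Sigma_i\ge A_l^2xx^{\rm T}$. The information about $\vartheta_l$ from this subject is therefore

$$
E(x^{\rm T}\Sigma_i^{-1}x)\le\min(m_i/\sigma^2,A_l^{-2}).
$$

By lemma 2, the Bayes risk for $\mu$ is at least

$$
c\sum_{l\le p}l^{-2\omega-1}/\nu(l^{2\omega+1}). \tag{23}
$$

Take $\omega=\beta$, let $p\to\infty$ and use (12). This gives $R\ge R_{\rm or}\ge c\sum_r\delta_r^b/r$.

Next delete the $\xi_l$ from (22), so that $G=0$, and take $\omega=\alpha$. The information is $N/\sigma^2$. Hence $R_{\rm or}\ge c\sum_l(l^{2\alpha+1}+N)^{-1}\ge cN^{-a}$. Together these bounds give $R_{\rm or}\ge c\psi_{\rm or}$.

*Lower bound for linear estimators.* Take $\omega=\alpha$ and consider

$$
X=\sum_{l\le p}\vartheta_le_l+\xi\phi,\qquad \phi=\sum_{l\le p}\pm A_le_l,
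$$

where $\xi$ is standard normal. For small $c_1$ this law has rank 1 and lies in $\mathcal F$, whatever the signs. The risk of a linear estimator depends on the law of $X$ only through $\mu$ and $G$, and it is affine in $G$. The average of $\phi\otimes\phi$ over the signs is the covariance in (22). The risk averaged over the signs and the prior thus equals the average risk in model (22), which is at least (23). Now (12) gives $R_{\rm lin}\ge c\psi_{\rm lin}$.

*Lower bound with unknown covariance.* Put $\tau_r=\min(\delta_r^a,r^{-2\beta})$. It remains to prove that $R\ge c\sum_r\tau_r/r$. If $\bar m_r<1$, then $\tau_r\le1\le2\delta_r^b$, so these terms are already covered.

For $\bar m_r\ge1$, let $j(r)$ be the integer with $2^{j(r)}\le\bar m_r^{1/(2\alpha+1)}<2^{j(r)+1}$. Since $\bar m_{2r}\le\bar m_r/2$, each value of $j$ arises from at most $2\alpha+2$ indices $r\in\mathcal D$. Among these keep one that maximizes $\tau_r/r$, and let $\mathcal R$ be the finite set retained. It suffices to bound $R$ below by $c\sum_{\mathcal R}\tau_r/r$.

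For $r\in\mathcal R$, put

$$
\mathcal B_r=\{l:2^{j(r)}\le l<2^{j(r)+1}\},\qquad \mathcal K_r=\{k:4r\le k<8r\},\qquad A_r^2=\frac{c_1\tau_r}{r\,2^{j(r)}} .
$$

The sets $\mathcal B_r$ are disjoint, and so are the sets $\mathcal K_r$. Let

$$
X=\sum_{r\in\mathcal R}\sum_{l\in\mathcal B_r}\Bigl(\vartheta_{0l}+\sum_{k\in\mathcal K_r}\xi_k\vartheta_{kl}\Bigr)e_l. \tag{24}
$$

The $\xi_k$ are independent standard normal scores. The parameters $\vartheta_{0l}$ and $\vartheta_{kl}$ with $l\in\mathcal B_r$ have independent priors of width $A_r$.

We first check that these Gaussian laws lie in $\mathcal F$ when $c_1$ is small. Block $\mathcal B_r$ contributes at most $5c_1\tau_r\le5c_12^{-2\alpha j(r)}$ to $E\|X\|^2$, which gives (a). The covariance is $\sum_k\phi_k\otimes\phi_k$, where $\phi_k=\sum_l\vartheta_{kl}e_l$ satisfies $\|\phi_k\|^2\le Cc_1k^{-2\beta-1}$. Hence

$$
\sum_{k>p}\lambda_k\le\sum_{k>p}\|\phi_k\|^2\le Cc_1(p+1)^{-2\beta}\qquad(p\ge0).
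$$

Monotonicity of the eigenvalues now gives (c).

Reveal all the scores to the estimator, which can only reduce the Bayes risk. Fix $r\in\mathcal R$ and $l\in\mathcal B_r$, and note that $r\le n$. Let $\boldsymbol\xi_i\in\mathbb R^{4r}$ contain the scores of subject $i$ with indices in $\mathcal K_r$. Let $z$ be the solution of least norm of

$$
1+z^{\rm T}\boldsymbol\xi_i=0,\qquad i=1,\dots,r. \tag{25}
$$

If $\Xi$ has rows $\boldsymbol\xi_1^{\rm T},\dots,\boldsymbol\xi_r^{\rm T}$, then $|z|^2=\mathbf 1^{\rm T}(\Xi\Xi^{\rm T})^{-1}\mathbf 1$. The mean of the inverse Wishart distribution gives $E|z|^2=r/(3r-1)\le1/2$.

Condition on $\Xi$, and move the parameters $(\vartheta_{0l},(\vartheta_{kl})_{k\in\mathcal K_r})$ in the direction $(1,z)$. This changes $\mu$ at rate $e_l$ and $X_i$ at rate $(1+z^{\rm T}\boldsymbol\xi_i)e_l$. By (25), the $r$ densest curves do not change at all. The information in this direction is therefore $(1+|z|^2)N_{r+1}/\sigma^2$. Lemma 2 shows that the Bayes risk for $\vartheta_{0l}$ is at least

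$$
E\Bigl(\frac1{1+|z|^2}\Bigr)\Bigl(\frac{\pi^2}{A_r^2}+\frac{N_{r+1}}{\sigma^2}\Bigr)^{-1}. \tag{26}
$$

By Jensen's inequality the first factor is at least $2/3$. Summing over $l\in\mathcal B_r$ gives at least $c\min(\tau_r/r,\,2^{j(r)}/N_r)$. Finally,

$$
2^{j(r)}/N_r\ge\bar m_r^{-a}/(2r)\ge\tau_r/(2r).
$$

Summing over $r\in\mathcal R$ completes the proof. $\square$

#### A.2.3. Proof of theorem 3

*Upper bound.* If $n<5K$, the estimator 0 suffices. Otherwise put $n'=\lfloor n/2\rfloor$ and $M=\sum_{K<i\le n'}m_i$. Since $n'-K\ge(n-K)/4$ and the $m_i$ are non-increasing, $M\ge N_{K+1}/4$. Use the vectors (2) with $J=\lceil M^{1/(2\alpha+1)}\rceil$, and put

$$
Z_0=\frac1M\sum_{K<i\le n'}m_iZ_i,\qquad \bar Z=\frac1{n-n'}\sum_{i>n'}Z_i .
$$

Let $\hat\mu$ be the orthogonal projection of $\bar Z$ on the affine hull $\mathcal A$ of $Z_0,Z_1,\dots,Z_K$. If $P$ projects on the linear space parallel to $\mathcal A$, then

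$$
\|\hat\mu-\mu\|^2=\|\mu-\Pi_J\mu\|^2+|P(\bar Z-\theta)|^2+\operatorname{dist}(\theta,\mathcal A)^2 .
$$

The first term is at most $CM^{-a}$. The projection $P$ has rank at most $K$ and is independent of $\bar Z$. So the second term has expectation at most $2(L^2+vK)/n$.

For the third term, write $U_i=F\boldsymbol\xi_i$, with $F$ a fixed matrix and $\boldsymbol\xi_i$ standard normal in $\mathbb R^K$. Define $\boldsymbol\xi_0$ and $\eta_0$ by the same weighted average as $Z_0$. Then $\boldsymbol\xi_0\sim N(0,\varsigma^2I)$ is independent of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$, and

$$
\varsigma^2=M^{-2}\sum_{K<i\le n'}m_i^2\le m_K/M .
$$

Let $z\in\mathbb R^K$ solve $\boldsymbol\xi_0+\sum_{i\le K}z_i\boldsymbol\xi_i=0$, and put $y=1+\sum_iz_i$. The point $(Z_0+\sum_iz_iZ_i)/y$ belongs to $\mathcal A$ and equals $\theta+(\eta_0+\sum_iz_i\eta_i)/y$. Thus

$$
\operatorname{dist}(\theta,\mathcal A)\le\frac1{|y|}\Bigl\{|\eta_0|+\frac{|z|}{\varsigma}\Bigl(\varsigma^2\sum_{i\le K}|\eta_i|^2\Bigr)^{1/2}\Bigr\}.
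$$

The law of $|z|/\varsigma$ depends only on $K$. Given $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$, the variable $y$ is normal with mean 1. Its density is at most 1 on $[-1/2,1/2]$, whatever its variance, so $\operatorname{pr}(|y|\le x)\le2x$ for $x\le1/2$. By (10), both $E|\eta_0|^2$ and $\varsigma^2E|\eta_i|^2$, for $i\le K$, are at most $vJ/M\le CM^{-a}$. Markov's inequality and a union bound give the assertion.

*Lower bound.* Suppose that a prior keeps $\mu$ in a closed convex set of squared diameter $\Delta$, and that the Bayes risk is at least $c_2\Delta$. Projection on this set does not increase the loss of an estimator and makes it at most $\Delta$. Every estimator therefore has loss at least $c_2\Delta/2$ with probability at least $c_2/2$ under the prior. We construct such a prior for each term of $\rho_K$.

First let $X=(\vartheta+c_1\xi)e_1$, where $\vartheta$ has the prior of width $c_1n^{-1/2}$. The information is at most $n/c_1^2$. Lemma 2 gives Bayes risk at least $c/n$, and $\Delta=4c_1^2/n$. This also settles the case $n\le K$.

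For $n>K$, put $d=\lceil N_{K+1}^{1/(2\alpha+1)}\rceil$ and let

$$
X=\sum_{l\le d}\Bigl(\vartheta_{0l}+\sum_{k\le K}\xi_k\vartheta_{kl}\Bigr)e_l,
$$

with independent priors of width $A$, where $A^2=c_1d^{-2\alpha-1}$. These laws lie in $\mathcal G_K$ for small $c_1$. With $r=K$, equations (25) have a unique solution almost surely. The argument for (26) applies, and its first factor is now a positive constant depending on $K$. The Bayes risk is at least $cd^{-2\alpha}$, and $\Delta=4c_1d^{-2\alpha}\asymp N_{K+1}^{-a}$. $\square$

#### A.2.4. Proof of proposition 1

In the lower bounds, each bound on the information that involves $\sigma^{-2}$ is multiplied by at most $f_1$. The rest of the argument is unchanged.

For the upper bound we may assume that $n\ge2$. Put $M=m_2+m_4+\dots\ge N_2/2$, $J=\lfloor M^{1/(2\alpha+1)}\rfloor$ and $\mathbf e=(e_1,\dots,e_J)^{\rm T}$. Let $\mathbf H=\int\mathbf e\mathbf e^{\rm T}f$, and let $\hat{\mathbf H}$ be the average of $\mathbf e(T_{ij})\mathbf e(T_{ij})^{\rm T}$ over the $M$ times of the even-numbered subjects.

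The summands are positive semidefinite with norm at most $BJ$, and $\mathbf H\ge f_0I$. By the matrix Chernoff inequality (Tropp, 2012, theorem 1.1), the event $\Omega=\{\hat{\mathbf H}\ge f_0I/2\}$ fails with probability at most $J\exp\{-f_0M/(8BJ)\}\le CM^{-a}$. On $\Omega^c$ use the estimator 0.

On $\Omega$, apply steps 1–4 to the odd-numbered subjects, with the index $r_0$ of their design. Use the present $J$, replace $D_r$ by $\min(D_r,J)$ and replace $Z_i$ by $\hat{\mathbf H}^{-1}Z_i$. Given $\hat{\mathbf H}$, decomposition (10) holds with a larger constant $v$, and with the coefficient vector $x_J$ of $X$ replaced by

$$
\mathcal TX=\hat{\mathbf H}^{-1}\int\mathbf e\,Xf .
$$

The linear map $\mathcal T$ has norm at most $2f_1/f_0$. It preserves assumption (b) and multiplies the eigenvalue bounds by at most a constant. Moreover,

$$
\mathcal TX-x_J=\hat{\mathbf H}^{-1}\Bigl\{(\mathbf H-\hat{\mathbf H})x_J+\int\mathbf e\,(X-\Pi_JX)f\Bigr\}.
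$$

Here $E|(\mathbf H-\hat{\mathbf H})x_J|^2\le BJf_1L^2/M$, and the integral has norm at most $f_1\|X-\Pi_JX\|$. Hence $\Delta=E(|\mathcal TX-x_J|^2\mid\hat{\mathbf H})$ satisfies $E(\Delta1_\Omega)\le CJ^{-2\alpha}$.

The additional squared bias is at most $\Delta$. For $d<J$, the variances of the co-ordinates of $\mathcal TX$ beyond $d$ sum to at most $2(L^2+\Delta J^{2\alpha})(d+1)^{-2\alpha}$. This replaces (9) in the bound for the second block in Appendix A.2.1, where the constant enters linearly. That bound also needs $J^{2\alpha+1}$ to be at most the number of measurements on the odd-numbered subjects, which holds because the $m_i$ are non-increasing.

Taking expectations, the risk is at most $C(\psi'+M^{-a})$, where primes refer to the design $m_1,m_3,\dots$. Now $N_r'\ge N_{2r}/2$, so $\delta_r'\le\delta_{2r}$ and $\psi'\le C\psi$. Finally, $M^{-a}\le C\delta_2^a\le C\psi$. $\square$
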